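\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Jamming aided Data Attacks with Bus Meters:\\ Limits on Graph Cuts and on Efficient Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bus meter reports the net power entering the grid at a bus. Unlike a flow or angle meter, it is not an edge of a graph. This paper determines how far the cut-based attack designs of Deka, Baldick and Vishwanath extend to noise-free DC state estimation with bus meters. Let data injection cost $1$, and let jamming cost $\alpha$ at an insecure meter and $\beta$ at a secure one, for fixed $0<\alpha\le\beta\le1$. If every line is metered, the worst-case ratio between the best cut and the optimal attack is exactly $(\alpha+\beta)/(2\alpha)$, except for `detectable' attacks with $\alpha+\beta\ge1$, where it is exactly $\max\{1/(2\alpha),\beta+1/2\}$. If lines may be unmetered and susceptances are generic, a polynomial time algorithm that ignores the costs achieves ratio $\rho=\beta/\alpha$ for `hidden' attacks and $\rho=\beta/\min\{\alpha,1/2\}$ for `detectable' attacks. Under the Almost-Exponential Time Hypothesis, no polynomial time algorithm achieves a smaller constant. In each setting, exact design is polynomial if $\rho=1$ and NP-hard otherwise. If all lines are metered and susceptances are generic, optimal `hidden' attacks can be found in polynomial time.
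\end{abstract}

\section{Introduction}
Control centers infer the state of a power grid from redundant meter readings and discard readings that do not fit. An adversary who alters or suppresses some readings can still produce a wrong estimate. The cost of the cheapest such attack is a standard measure of vulnerability, so an operator needs to know how accurately it can be computed.

Liu, Ning and Reiter \cite{liu} introduced `hidden' attacks, which leave the data consistent. Kim, Tong and Thomas \cite{kim} showed that about half as many meters suffice if the estimator is led to discard honest readings. Deka, Baldick and Vishwanath added jamming to such `detectable' attacks \cite{dbv0}, and then allowed secure meters to be jammed at a higher price \cite{dbv}. Their model has flow and angle meters only. There, the optimal `hidden' attack is a minimum weight cut, and the optimal `detectable' attack is a cut priced according to one of three cost intervals. Practical systems also measure the net power injection at buses. We call these devices \emph{bus meters}, and keep the word `injection' for false data.

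Bus meters are well understood when all meters have one price. The sparsest `hidden' attack on a given meter is NP-hard to find in general \cite{hendrickx}, but two tractable settings are known. If every line is metered, Hendrickx et al.\ \cite{hendrickx} prove that a cut is optimal. If susceptances are generic, Kosut et al.\ \cite{kosut} find the sparsest attack by submodular minimization. For unequal prices, \cite[Theorem 2]{hendrickx} bounds the loss from using cuts by an additive term that can grow with the size of the grid. To our knowledge, no tight ratio was known in either setting.

We show that \textit{\textbf{with every line metered, the cut designs of \cite{dbv} can be improved by a factor that we determine exactly for all permissible positive costs}} (Theorem~\ref{thm:gap}). Write $\alpha$ and $\beta$ for the costs of jamming insecure and secure meters, relative to data injection. The factor is
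\begin{itemize}
\item $(\alpha+\beta)/(2\alpha)$ for `hidden' attacks, and for `detectable' attacks with $\alpha+\beta<1$;
\item $\max\{1/(2\alpha),\beta+1/2\}$ for `detectable' attacks with $\alpha+\beta\ge1$.
\end{itemize}

Our second main result concerns all efficient designs. \textit{\textbf{With generic susceptances and arbitrary meter placement, the best polynomial time ratio is exactly $\rho$, assuming the Almost-Exponential Time Hypothesis}} (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Here $\rho=\beta/\alpha$ for `hidden' and $\rho=\beta/\min\{\alpha,1/2\}$ for `detectable' attacks. One attack, computed without knowing the costs, attains this ratio for all costs and both types.

In each of the two settings, exact design is NP-hard whenever $\rho>1$ (Theorems~\ref{thm:np} and~\ref{thm:lower}). This includes `hidden' attacks with $\alpha<\beta$, which \cite{dbv} optimizes exactly in the absence of bus meters. Where the settings overlap, `hidden' attacks remain tractable for fixed costs (Theorem~\ref{thm:both}). Our proofs build on the level-set rounding of \cite{hendrickx}, a gadget of Joret and Vetta \cite{jv}, and a partitioning algorithm of B\'erczi et al.\ \cite{bcks}.

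Section~\ref{sec:model} gives the model. Section~\ref{sec:lines} treats grids with all lines metered. Section~\ref{sec:generic} proves the lower bounds for generic susceptances, and Section~\ref{sec:algo} gives the algorithms. Section~\ref{sec:values} evaluates the bounds at the costs simulated in \cite{dbv}, and Section~\ref{sec:end} concludes.

\section{Meters, Bad-Data Removal \& Attack Costs}
\label{sec:model}
\textbf{Measurement Model}: The grid is a connected simple graph on buses $1,\dots,n$, where $n\ge2$, with line susceptances $B_{ij}>0$. Node $0$ is the reference and $V=\{0,\dots,n\}$. A state is a vector $x\in\mathbb R^V$, taken up to an additive constant. Each meter $e$ reads a linear form $h_e(x)$ and has a set of \emph{links}:
\begin{itemize}
\item a flow meter reads $B_{ij}(x_i-x_j)$ and has link $ij$;
\item an angle meter reads $x_i-x_0$ and has link $i0$;
\item a bus meter reads $\sum_jB_{ij}(x_i-x_j)$, and its links are the lines at $i$.
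\end{itemize}
A bus has at most one bus meter. The forms are the rows of a matrix $H$ of rank $n$. Each meter is secure or insecure, and at least one is insecure. We neglect noise, which corresponds to attacks of large magnitude.

\textbf{Adversarial Tools and Attack Types}: The adversary may inject data into an insecure meter at cost $1$, jam it at cost $\alpha$, or jam a secure meter at cost $\beta$. Thus $\alpha=p_J^{S^c}/p_I$ and $\beta=p_J^S/p_I$ in the notation of \cite{dbv}. The costs are fixed rationals with $0<\alpha\le\beta\le1$. The unjammed meters must retain rank $n$. The estimator removes as few readings as possible to restore consistency.

\begin{definition}
An attack is \textbf{`hidden'} if a false state agrees with all received readings. It is \textbf{`detectable'} if a false state disagrees with fewer received readings than the true state does.
\end{definition}
As in \cite{dbv}, the second type includes the first. Every statement below applies to both types unless one is named.

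\textbf{Supports and Cuts}: The \emph{support} of a state change $c$ is $D(c)=\{e:h_e(c)\ne0\}$. It is \emph{admissible} if it contains an insecure meter. The \emph{cut} $C(X)$ is the support of the indicator vector of $X\subset V$. Since susceptances are positive, it consists of the meters with a link leaving $X$.

A \emph{critical set} is an admissible support whose complement has rank $n-1$. Suppose a meter set $F$ does not span $h_e$, with $e$ insecure. Enlarge $F$ greedily to a maximal set with this property. Then $F\cup\{e\}$ spans every meter, and $F$ spans no meter outside itself. So the complement of $F$ is a critical set containing $e$. We call this step \emph{pruning}. In particular, each admissible support contains a critical set.

Let $D$ have $s=s(D)$ secure and $u=u(D)\ge1$ insecure meters, and put $N=s+u$. A \emph{split} divides $D$ into $n_I\ge1$ injected insecure, $n_J$ jammed insecure, $n_S$ jammed secure and $n_0$ untouched meters. We require $n_0=0$ for `hidden' and $n_0<n_I$ for `detectable' attacks. Let $p(D)=p(s,u)$ be the minimum of $n_I+\alpha n_J+\beta n_S$ over splits.

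\begin{lemma}\label{lem:support}
The function $p$ is nondecreasing in $s$ and $u$. The optimal attack cost is the minimum of $p(D)$ over admissible supports, or equivalently over critical sets.
\end{lemma}
\begin{proof}
Delete one meter from a split, leaving at least one insecure meter. A repair is needed only if the deleted meter was injected. In that case jam an untouched meter if there is one, or inject into another insecure meter if no injection remains. The cost does not rise.

Consider an attack whose false state differs from the true one by $c$. The two states predict the same readings outside $D(c)$. Inside $D(c)$, the true state disagrees with the injected meters, and the false state disagrees with at least the untouched ones. So the attack restricts to a split of $D(c)$.

Conversely, take a split of a critical set $D(c)$ and add $h_e(c)$ at each injected meter $e$. The unjammed meters have rank $n$. The false state disagrees with $n_0$ readings and the true state with $n_I$.
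\end{proof}

\textbf{Cost Intervals}: Following \cite{dbv}, Interval I is $\alpha\ge1/2$, Interval II is $\alpha<1/2$ with $\alpha+\beta\ge1$, and Interval III is $\alpha+\beta<1$. The optimal splits are computed in \cite[Section IV]{dbv}. For `hidden' attacks, and in Interval III,
\begin{equation}\label{eq:p1}
p=1+\alpha(u-1)+\beta s.
\end{equation}
For `detectable' attacks in the other intervals,
\begin{align}
p&=1+(1-\beta)(u-1)+\beta s &&(\text{I, II};\ s\ge u),\label{eq:p2}\\
p&=1+\alpha(u-1)+(1-\alpha)s &&(\text{II};\ s<u),\label{eq:p3}\\
p&=\lceil N/2\rceil+\alpha\,[N\text{ even}] &&(\text{I};\ s<u).\label{eq:p4}
\end{align}
From here on, the intervals refer to `detectable' attacks only.

Call $(\sigma,\sigma')$ \emph{valid} if $0\le\sigma\le\sigma'\le\beta$, $\sigma\le\alpha$ and, for `detectable' attacks, $\sigma+\sigma'\le1$. For a valid pair,
\begin{equation}\label{eq:valid}
p(s,u)\ge1+\sigma(u-1)+\sigma's.
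\end{equation}
Indeed, for any split the right side is at most $1+\sigma(n_I-1)+\sigma'n_0+\alpha n_J+\beta n_S$, which is at most its cost. Define
\[
\begin{array}{lll}
\text{`hidden':}&\mu=\alpha,&\eta=\alpha,\\
\text{`detectable':}&\mu=\min\{\alpha,\tfrac12\},&\eta=\min\{\alpha,1-\beta\},
\end{array}
\]
and put $\rho=\beta/\mu$. The pair $(\eta,\beta)$ is valid and gives equality in (\ref{eq:valid}) when $s\ge u$. Moreover $\eta<\beta$ exactly when $\rho>1$. The pair $(\mu,\mu)$ is also valid, so
\begin{equation}\label{eq:size}
\mu N\le1+\mu(N-1)\le p\le1+\beta(N-1).
\end{equation}
Finally, (\ref{eq:p1})--(\ref{eq:p4}) give $p(0,N)\le1+\mu N$.

\section{Data Attacks with all lines metered}
\label{sec:lines}
In this section every line has a flow meter and the susceptances are arbitrary. The designs of \cite{dbv} minimize $p$ over admissible cuts. We compare this minimum with the optimal cost. Put
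\begin{equation}\label{eq:gamma}
\Gamma=\begin{cases}
\frac{\alpha+\beta}{2\alpha}&\text{`hidden', or Interval III},\\[1mm]
\max\{\frac1{2\alpha},\beta+\frac12\}&\text{Intervals I and II}.
\end{cases}
\end{equation}

\subsection{Rounding an Attack to a Cut}
The size bound in the next lemma uses the charging argument of \cite[Theorem 2]{hendrickx}. The bound on secure meters comes from comparing two extreme thresholds.

\begin{lemma}\label{lem:round}
If every line is metered, then for each admissible support $D$ there is an admissible cut $C$ with
\[
|C|\le|D|,\qquad s(C)\le s(D)+u(D)/2.
\]
\end{lemma}
\begin{proof}
Let $D=D(c)$. A \emph{level cut} is $C(\{v:c_v>\tau\})$, where $\tau$ lies midway between consecutive values of $c$. Each meter of $D$ lies in some level cut. Let $\tau_1\ge\tau_2$ be the highest and lowest thresholds whose level cuts $C_1,C_2$ are admissible.

Call a bus \emph{balanced} if it has a bus meter outside $D$ and a neighbor with a different value of $c$. A balanced bus has a line going strictly up and a line going strictly down, and their flow meters lie in $D$. Every meter of a level cut that is not in $D$ is the bus meter of a balanced bus.

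Fix a threshold. Assign an upward line to each balanced bus above it, and a downward line to each one below it. These lines are distinct and do not cross the threshold. Hence every level cut has at most $|D|$ meters.

Now call a node \emph{top} if $c_v>\tau_1$, \emph{bottom} if $c_v<\tau_2$, and \emph{middle} otherwise. Choose a flow meter on an upward line for each balanced top bus, and one on a downward line for each balanced bottom bus. These meters are distinct and form a set $A\subseteq D$ that avoids $C_1$ and $C_2$. Each lies in a level cut above $\tau_1$ or below $\tau_2$, so each is secure.

Let $F_1$ and $F_2$ be the flow meters joining the middle to the top and to the bottom, respectively. At most $|F_1|$ middle buses have their bus meter in $C_1$, so $|C_1\setminus D|\le|A|+|F_1|$. Also $C_1$ avoids the disjoint subsets $A$ and $F_2$ of $D$. This and the symmetric argument give
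\begin{align*}
s(C_1)&\le s(D)-s(F_2)+|F_1|,\\
s(C_2)&\le s(D)-s(F_1)+|F_2|.
\end{align*}
The right sides sum to $2s(D)+u(F_1)+u(F_2)\le2s(D)+u(D)$. So one of $C_1,C_2$ is as required.
\end{proof}

Apply the lemma to an optimal $D$ with counts $(s,u)$. For $0\le\sigma\le\sigma'$,
\begin{align}
\sigma u(C)+\sigma's(C)&=\sigma|C|+(\sigma'-\sigma)s(C)\nonumber\\
&\le\sigma u+\sigma's+(\sigma'-\sigma)u/2.\label{eq:round}
\end{align}
We deduce $p(C)\le\Gamma p(D)$ in four cases.

\textbf{`Hidden' attacks and Interval III}: By (\ref{eq:p1}) and (\ref{eq:round}), $p(C)\le p(D)+(\beta-\alpha)u/2$. Since $p(D)\ge\alpha u$, the ratio is at most $(\alpha+\beta)/(2\alpha)$.

\textbf{Intervals I and II, $s(C)\ge u(C)$}: Here $\beta\ge1/2$. Use (\ref{eq:p2}) and (\ref{eq:round}), and then an optimal split of $D$:
\begin{align*}
p(C)&\le\beta+\beta s+u/2\\
&\le\beta+\beta(n_0+n_S)+(n_I+n_J)/2\\
&\le(\beta+\tfrac12)n_I+\tfrac12n_J+\beta n_S\le\Gamma p(D).
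\end{align*}

\textbf{Interval II, $s(C)<u(C)$}: The pair $(\alpha,1-\alpha)$ is valid. By (\ref{eq:p3}), (\ref{eq:round}) and (\ref{eq:valid}), $p(C)\le p(D)+(1-2\alpha)u/2\le p(D)/(2\alpha)$.

\textbf{Interval I, $s(C)<u(C)$}: By (\ref{eq:p4}), $p(C)=p(0,|C|)\le p(0,|D|)$. This is at most $p(D)$, since making meters insecure cannot raise the cost.

\subsection{Examples that Attain the Bound}
Take three cliques $Q_+,Q_0,Q_-$ of $L$ buses each. Choose $2r$ \emph{relay} buses in $Q_0$. Join every relay to one bus $t_+\in Q_+$ by an \emph{upper} line and to one bus $t_-\in Q_-$ by a \emph{lower} line. All susceptances are $1$. Every line has a flow meter, every bus has a bus meter, and one bus of $Q_0$ has an angle meter. The insecure meters are chosen in one of two ways:
\begin{itemize}
\item \emph{Network A}: the meters on all upper and lower lines.
\item \emph{Network B}: the meters on $r$ upper and $r$ lower lines.
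\end{itemize}

Let $c$ equal $1,0,-1$ on $Q_+,Q_0,Q_-$ and $0$ at the reference. The relay bus meters vanish. So $D(c)$ consists of the $4r$ upper and lower lines and the bus meters at $t_\pm$.

Take $L=r^2$ and let $r\to\infty$. A cut that divides a clique costs at least $\mu(L-1)$. Any other admissible cut separates $Q_0$ from $Q_+$ or from $Q_-$. It then contains all $2r$ relay bus meters, and all upper or all lower lines.

In Network A, $p(D(c))\le4r\mu+3$, while by (\ref{eq:valid}) these cuts cost at least $2r(\eta+\beta)$. The ratio of the bounds tends to $(\eta+\beta)/(2\mu)$. This equals $(\alpha+\beta)/(2\alpha)$ for `hidden' attacks and in Interval III, and $1/(2\alpha)$ in Interval II.

In Network B, in Intervals I and II, $p(D(c))=p(2r+2,2r)=2r+3\beta$. The cuts cost at least $p(3r,r)\ge r(1+2\beta)$, so the ratio of the bounds tends to $\beta+1/2$. In Interval I this is the larger term of (\ref{eq:gamma}). We have proved:

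\begin{theorem}\label{thm:gap}
Over all systems with a flow meter on every line, the supremum of the ratio between the cost of the best admissible cut and the optimal attack cost equals $\Gamma$. It is approached by systems with unit susceptances and a bus meter at every bus.
\end{theorem}

\subsection{Hardness of the Optimal Attack}
If $\rho=1$, then by (\ref{eq:size}) the cost depends only on $N$, and Lemma~\ref{lem:round} shows that a smallest admissible cut is optimal. A minimum weight cut through a given link can be found in polynomial time \cite{hendrickx}. Trying every link of every insecure meter solves the problem.

Let $\rho>1$, so that $\eta<\beta$. Like \cite{hendrickx}, we reduce from positive one-in-three 3SAT \cite{gj}. It asks for an assignment that makes exactly one variable true in each of $\kappa$ triples from $\nu$ variables. The reduction in \cite{hendrickx} relies on unmetered lines; here Network B supplies the reference levels instead. Put
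\[
W=\nu+2\kappa+2,\qquad s_0=\nu(2W+1)+4\kappa+2.
\]
Take the least integers $r>\beta s_0/(\beta-\eta)$ and $L>1+p^*/\mu$, where
\[
p^*=1+\eta(2r-1)+\beta(2r+s_0).
\]
Add one bus per variable to Network B, joined to $W$ buses of $Q_+$ and $W$ buses of $Q_-$. These \emph{private} buses are all distinct and differ from $t_\pm$. For each triple, join a separate non-relay bus of $Q_0$ to its three variables and to $t_+$. The cliques have room, since $L>2r+s_0$. All new lines and buses get secure meters, and the new susceptances are $1$.

Keep the cliques at $1,0,-1$ and the reference at $0$. Set true variables to $1$ and false ones to $-1$. The bus meter of a triple vanishes exactly when the triple is satisfied. Besides the upper and lower lines, the support contains:
\begin{itemize}
\item for each variable, $W$ lines, $W$ private bus meters and its own bus meter;
\item the $4\kappa$ lines of the triples and the bus meters at $t_\pm$;
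\item the bus meters of the violated triples.
\end{itemize}
A satisfying assignment therefore gives $(s,u)=(2r+s_0,2r)$ and cost $p^*$.

Conversely, let $D(c)$ be admissible with cost at most $p^*$. By (\ref{eq:size}), $c$ is constant on each clique, and by admissibility the three values are not all equal. Suppose the value on $Q_0$ is not the mean of the other two. Then all relay bus meters are in the support, so $s\ge3r$ and $u\ge r$. By (\ref{eq:valid}) the cost is at least $p^*+r(\beta-\eta)-\beta s_0>p^*$, a contradiction.

So we may normalize the values to $1,0,-1$. Then $u=2r$, and (\ref{eq:valid}) gives $s\le2r+s_0$. A variable contributes $2W$ private lines and bus meters if its value is $\pm1$, and $4W$ otherwise. As $2W(\nu+1)>s_0$, all values are $\pm1$. The count above then shows that no triple is violated. Hence:

\begin{theorem}\label{thm:np}
For systems with a flow meter on every line, an optimal attack can be found in polynomial time if $\rho=1$. For any fixed costs with $\rho>1$ the problem is NP-hard, even with unit susceptances and a bus meter at every bus.
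\end{theorem}

\section{Data Attacks with generic susceptances}
\label{sec:generic}
The examples above use exact cancellations between susceptances. We now exclude these, but allow unmetered lines. Call the susceptances \emph{generic} if every minor of $H$ that is a nonzero polynomial in the $B_{ij}$ has a nonzero value. Almost all choices are generic. The critical sets then depend only on the topology and the meter placement. These, with the security labels, form the input to the design problem.

Cuts have no bounded ratio here. Take a clique of $r+1$ buses with flow meters on its lines and one secure angle meter. Put insecure bus meters on $r$ of its buses, and join each of these by unmetered lines to the same $r$ new buses, which have no meters. The resulting $r\times r$ block of $H$ is nonsingular, so one injection is a `hidden' attack. Yet every admissible cut has at least $r$ meters. We therefore consider arbitrary algorithms.

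\subsection{A Network that Encodes Dense Subgraphs}
Let $G$ be a graph on vertex set $U$, let $2\le k\le|U|$, and put $K=\binom k2$. Given integers $\ell,w,T$ and $L\ge T+w|U|$, build the following system.
\begin{itemize}
\item The \emph{core} is a clique of $L$ buses with a flow meter on each line and one angle meter. It includes $T$ \emph{guard} buses and, separately, $w$ \emph{vertex} buses for each vertex of $G$.
\item Each edge of $G$ has $\ell$ \emph{edge} buses outside the core. Each is joined by unmetered lines to all guards and to the $2w$ vertex buses of the ends of its edge.
\item Every bus has a bus meter. Only the guard bus meters and the angle meter are secure.
\end{itemize}
The matrix $H$ has rank $n$: the flow and angle meters fix the core, and each edge bus is then fixed by its own meter. The vertex and edge buses follow the reduction of \cite{jv} from dense subgraphs to rank reduction in transversal matroids. The guards attach the price $\beta$ to each degree of freedom that the adversary lacks.

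For a set $Y$ of edge buses, let $U(Y)$ be the set of ends of the corresponding edges.

\begin{lemma}\label{lem:gadget}
Let the susceptances be generic.

(a) If $G$ has a $k$-clique and $T\ge\ell K-1$, some admissible support has $u\le\ell K+wk$ and $s\le T+1-\ell K$.

(b) For every admissible support with $N<L-1$, there is a nonempty set $Y$ of edge buses with
\[
N\ge T+1+w|U(Y)|,\qquad s\ge T+1-|Y|.
\]
\end{lemma}
\begin{proof}
(a) Let $c$ vanish outside the $\ell K$ edge buses of the clique. Some nonzero such $c$ annihilates any chosen $\ell K-1$ guard meters. Its support includes the meter of an edge bus and satisfies both bounds.

(b) Since $N<L-1$, the state change $c$ is constant on the core, say zero. Let $Y$ be the set of edge buses with $c_y\ne0$. It is nonempty by admissibility, and the $|Y|$ meters on it are in the support.

Consider the $T+w|U(Y)|$ core buses adjacent to $Y$. The meter at such a bus $z$ reads $-\sum_{y\in Y}B_{zy}c_y$, with $B_{zy}=0$ for absent lines. Both inequalities follow if at most $|Y|-1$ of these meters vanish.

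Suppose at least $|Y|$ vanish. Among their buses, take a minimal nonempty set $Z$ with at most $|Z|$ neighbors in $Y$. Every bus in $Z$ has such a neighbor. By minimality, $Z$ has exactly $|Z|$ neighbors in $Y$ and satisfies Hall's condition. The square block of $H$ on $Z$ and these neighbors thus has a perfect matching. Its nonzero entries are distinct variables up to sign, so it is nonsingular by genericity. This forces $c_y=0$ at those neighbors, a contradiction.
\end{proof}

\subsection{Lower Bounds on Attack Design}
\textbf{Exact design}: Let $\rho>1$. Choose $(\sigma,\sigma')$ to be $(\alpha,\beta)$ for `hidden' attacks and in Interval III, $(\alpha,1-\alpha)$ in Interval II, and $(1-\beta,\beta)$ in Interval I. This pair is valid and $\sigma<\sigma'$. Take $w=1$, the least integer $\ell>k/(\sigma'-\sigma)$, and $u_1=\ell K+k$. Let $s_1=u_1-1$ in Interval I and $s_1=0$ otherwise. Put
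\[
N_1=s_1+u_1,\quad T=\ell K-1+s_1,\quad L=N_1+|U|+2.
\]
By (\ref{eq:p1})--(\ref{eq:p4}), $p_1:=p(s_1,u_1)=1+\mu(N_1-1)$, and (\ref{eq:valid}) is an equality at $(s_1,u_1)$. If $G$ has a $k$-clique, the optimum is at most $p_1$ by Lemma~\ref{lem:gadget}(a).

Suppose $G$ has no $k$-clique. Supports with $N>N_1$ cost more than $p_1$ by (\ref{eq:size}). If $N\le N_1$, Lemma~\ref{lem:gadget}(b) gives $|U(Y)|\le k$, and hence $|Y|\le\ell(K-1)$. So $s\ge s_1+\ell$ and $N\ge N_1-k$. By (\ref{eq:valid}), the cost is at least $p_1-\sigma k+(\sigma'-\sigma)\ell>p_1$. The optimal cost therefore decides whether $G$ has a $k$-clique.

\textbf{Approximate design}: The Almost-Exponential Time Hypothesis (Almost-ETH) says that for no $\gamma>0$ can 3SAT on $\nu$ variables be decided in time $O(2^{\nu^{1-\gamma}})$. Manurangsi \cite[Theorem 1, with $\varepsilon=1/2$]{man} proves that under it, no polynomial time algorithm distinguishes the following cases:
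\begin{itemize}
\item[(Y)] $G$ has a $k$-clique;
\item[(N)] any $k$ vertices of $G$ span at most $2^{-\sqrt{\log_2|U|}}K$ edges.
\end{itemize}
Fix an integer $t\ge\max\{2,\rho\}$, put $\Delta=kK$, and take
\[
\ell=tk,\quad w=K,\quad T=t\Delta-1,\quad L=t^2\Delta+w|U|+1.
\]
The system has polynomial size. In case (Y), Lemma~\ref{lem:gadget}(a) gives a support with $s=0$ and $u\le(t+1)\Delta$. The optimum is then at most $1+\mu(t+1)\Delta$.

In case (N), for large $|U|$, any $k$ vertices have edge density at most $1/(2t^5)$. By averaging, so does any larger set. Hence a set of at most $t^2k$ vertices spans at most
\[
\frac1{2t^5}\binom{t^2k}2\le\frac Kt
\]
edges. A support with $N\ge t^2\Delta$ costs at least $\mu t^2\Delta\ge\beta t\Delta$. For any other admissible support, Lemma~\ref{lem:gadget}(b) gives $|U(Y)|\le t^2k$. Thus $|Y|\le\ell K/t=\Delta$ and $s\ge(t-1)\Delta$. By (\ref{eq:valid}), the optimum is at least $\beta(t-1)\Delta$.

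The optima in the two cases differ by a factor of at least $\beta(t-1)/(1+\mu(t+1))$, which tends to $\rho$ as $t$ grows. Together, the two reductions prove:

\begin{theorem}\label{thm:lower}
Fix costs with $\rho>1$, and consider systems with generic susceptances and arbitrary meter placement.
\begin{enumerate}
\item Finding an optimal attack is NP-hard.
\item Under Almost-ETH, no polynomial time algorithm approximates the optimal attack within a constant factor less than $\rho$.
\end{enumerate}
Both statements hold even if every bus has a bus meter.
\end{theorem}

\section{Algorithms For Attack Construction}
\label{sec:algo}
We now match Theorem~\ref{thm:lower}. By (\ref{eq:size}), it suffices to find a smallest critical set. Unlike in \cite{kosut}, this set must contain an insecure meter. For a partition $P$ of $V$, let $\delta(P)$ be the set of meters with a link between two parts. The next lemma is a form of the topological observability criterion of \cite{kcd}.

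\begin{lemma}\label{lem:rank}
For generic susceptances and any meter set $F$,
\begin{equation}\label{eq:rank}
\rank F=\min_P\big(n+1-|P|+|F\cap\delta(P)|\big).
\end{equation}
\end{lemma}
\begin{proof}
Meters outside $\delta(P)$ vanish on all vectors constant on each part. This gives `$\le$'.

Assign to as many meters of $F$ as possible one link each, so that the links are distinct and form a forest. By Rado's theorem \cite{sch}, their number is the minimum over $F'\subseteq F$ of $|F\setminus F'|+n+1-|P'|$, where $P'$ is the partition into components of the links of $F'$. Since $F\cap\delta(P')\subseteq F\setminus F'$, this is at least the right side of (\ref{eq:rank}).

It remains to show that the assigned meters are generically independent. Divide each flow row by its susceptance. Then set $B_{ij}=1$ on lines assigned to bus meters, and $B_{ij}=0$ elsewhere. Express the rows in the independent incidence vectors of the forest. The coefficient matrix has an identity block and a square bus--line incidence block. The latter comes from a forest, so the assignment is its only perfect matching and its determinant is $\pm1$. Some maximal minor is therefore a nonzero polynomial.
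\end{proof}

Let $D$ be critical with complement $F$, and let $P$ attain (\ref{eq:rank}). Then $|F\cap\delta(P)|=|P|-2$. Adding any meter of $D$ to $F$ raises the rank, so $D\subseteq\delta(P)$. Hence
\begin{equation}\label{eq:count}
|D|=|\delta(P)|-|P|+2.
\end{equation}
Conversely, let $P$ be any partition with an insecure meter $e\in\delta(P)$. The complement of $\delta(P)$ has rank at most $n+1-|P|$. It does not span $h_e$, since $e$ lies in the cut of some part. Pruning adds at least $|P|-2$ meters to it, and leaves a critical set of size at most the right side of (\ref{eq:count}). Algorithm 1 therefore finds a smallest critical set.

\begin{algorithm}
\caption{Cost-Oblivious Attack Design}
\textbf{Input:} Topology, meter placement, insecure meters
\begin{algorithmic}[1]
\FOR{each insecure meter $e$ and each link $vv'$ of $e$}
\STATE Minimize $|\delta(P)|-|P|$ over partitions $P$ that separate $v$ from $v'$
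\ENDFOR
\STATE Keep the pair $(e,P)$ of least value
\STATE Prune $\delta(P)$ to a critical set $D$ containing $e$
\STATE Inject any nonzero value at $e$ and jam $D\setminus\{e\}$
\end{algorithmic}
\end{algorithm}

\textbf{Working and Complexity}: For each meter $e$, let $V_e$ be the set of ends of its links, and let $o_e$ be a node common to all its links. The function
\[
\phi(X)=\sum_e\big([o_e\in X]-[V_e\subseteq X]\big)
\]
is submodular, and $\sum_{X\in P}\phi(X)=|\delta(P)|$. For a submodular $\phi$ and any $\lambda$, one can minimize $\sum_{X\in P}\phi(X)-\lambda|P|$ in polynomial time over partitions separating two given elements \cite[Theorem 1.8]{bcks}. Step 2 is the case $\lambda=1$. The ranks needed in Step 5 are sizes of forest assignments, which matroid intersection computes \cite{sch}. By (\ref{eq:size}), the output costs at most $1+\beta(|D|-1)$, while every attack costs at least $1+\mu(|D|-1)$. This gives:

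\begin{theorem}\label{thm:upper}
For generic susceptances and any meter placement, Algorithm 1 returns a `hidden' attack in polynomial time. For all costs and each attack type, its cost is at most $\rho$ times the optimum. In particular, it is optimal if $\rho=1$.
\end{theorem}

Theorem~\ref{thm:np} uses special susceptances and Theorem~\ref{thm:lower} uses unmetered lines. For `hidden' attacks, removing both features restores tractability.

\begin{theorem}\label{thm:both}
Let every line be metered and the susceptances be generic. Then some optimal `hidden' attack is a cut or involves fewer than $18\rho^2$ meters. For fixed costs, an optimal `hidden' attack can be found in polynomial time.
\end{theorem}
\begin{proof}
The second claim follows from the first by comparing the best cut with all small critical sets. Let $\omega$ give weight $\alpha$ to insecure and $\beta$ to secure meters, so that $p(D)=1-\alpha+\omega(D)$. Every link carries a flow or angle meter; call these \emph{link meters}. The \emph{plateaus} of $c$ are the components of $V$ under links whose ends have equal values.

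Suppose no cut is optimal. Take an optimal $D=D(c)$ with the fewest plateaus, and an insecure $e\in D$. As weights are positive, $D$ is critical. Let $F$ be its complement and $P$ its partition into $q\ge3$ plateaus.

First, $P$ attains (\ref{eq:rank}). Any minimizer $P'$ has connected parts, since dividing a disconnected part lowers the value. Only $|P'|-2$ meters of $F$ cross $P'$. So $F$ annihilates a nonconstant vector that is constant on its parts, and this vector is $c$ up to scale and shift. Merging two linked parts with equal values removes a link meter from $F\cap\delta(P')$, which preserves minimality. Repeated merging ends in $P$. Thus $Z=\delta(P)\setminus D$ has $q-2$ elements. Also $Z\cup\{e\}$ is a basis of the linear forms on the space $\mathcal W$ of states constant on each plateau.

Second, $C(X)$ is admissible for every $X\in P$. Otherwise $e\notin C(X)$, and $C(X)$ contains a secure link meter $g$, which lies in $D$. The forms $h_e,h_g$ are then independent on $\mathcal W$. Extend them to a basis using $q-3$ members of $Z$. Choose $c'\in\mathcal W$ with $h_e(c')=1$ that annihilates the rest of this basis. Its support loses $g$ and gains at most one meter, so it is optimal. But $c'$ has fewer plateaus, a contradiction.

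Hence for every $X\in P$,
\[
\omega(C(X))>\omega(D)\ge\omega(\delta(P))-\beta(q-2).
\]
Let $\delta(P)$ contain $M$ link meters; all lie in $D$. Those outside $C(X)$ weigh less than $\beta(q-2)$ in total, and each lies outside $q-2$ of the $q$ cuts. Summing over $X$ gives $M<\rho q$. Each crossing line accounts for at most two bus meters in a cut, so
\[
q\alpha M\le q\,\omega(D)<\sum_{X\in P}\omega(C(X))\le6\beta M.
\]
Thus $q<6\rho$ and $|D|\le3M<18\rho^2$.
\end{proof}

\section{Results at benchmark costs}
\label{sec:values}
The table evaluates our formulas at the costs used in the simulations of \cite{dbv}. The entries are worst-case ratios, not measurements on test systems.
\begin{center}
\begin{tabular}{lcccc}
\hline
Attack type&$\alpha$&$\beta$&$\Gamma$&$\rho$\\
\hline
`Hidden', or Interval III&$.25$&$.5$&$1.5$&$2$\\
`Detectable', Interval I&$.6$&$.8$&$1.3$&$1.6$\\
`Detectable', Interval II&$.25$&$.8$&$2$&$3.2$\\
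\hline
\end{tabular}
\end{center}
At the Interval II costs, an operator who meters every line and bus, and optimizes exactly over cuts, can overstate the attack cost by a factor approaching $2$. With generic susceptances and unmetered lines, $3.2$ is the best efficient guarantee under Almost-ETH.

\section{Conclusion}
\label{sec:end}
The three-interval pricing of \cite{dbv} carries over to bus meters once cuts are replaced by critical sets. The optimality of cuts and the efficient exact design do not. With all lines metered, cuts lose exactly the factor $\Gamma$ in the worst case. With generic susceptances, the factor $\rho$ is achievable without knowing the costs, and is optimal under Almost-ETH. The hard instances have buses of high degree, and we make no claim about typical grids. Two questions remain: the best polynomial time ratio with all lines metered and arbitrary susceptances, and whether Theorem~\ref{thm:both} extends to `detectable' attacks in Intervals I and II.

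\end{document}
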